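\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\val}{val}

\title{Squared Slack Variables Are Asymptotically Optimal for Piecewise
Rational Univariate Representations of Complementarity Problems of Degree
at Least Four}
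\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hieu, Iusem, Schm\"olling and Takeda use squared slack variables to compute a
univariate representation, of degree at most $2^n(d+1)^n$, of the solutions to
a generic polynomial complementarity problem of degree $d$ in $n$ variables.
Such a problem has at most $(d+1)^n$ solutions. We ask how much of the factor
$2^n$ can be saved by algorithms that use arithmetic operations and sign tests,
and whose number of steps is bounded by some function of $n$ and $d$. For
$d\geq4$, we prove that the optimal worst-case degree is
$(1-o(1))\,2^n(d+1)^n$ as $n\to\infty$, uniformly in $d$. For $d=2$, the bound
$6^n$ can be lowered to $5^n$ and no further. For $d=3$, we prove only that the
optimum lies between $7^n$ and $8^n$. If the algorithm may test only
equalities, the optimum is exactly $2^n(d+1)^n$ for all $n,d\geq1$.
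\end{abstract}

\noindent\textbf{Keywords} polynomial complementarity problem $\cdot$
univariate representation $\cdot$ squared slack variables $\cdot$ algebraic
computation tree $\cdot$ real closed field $\cdot$ lower bound

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 14P10
$\cdot$ 13P15 $\cdot$ 68Q17

\section{Introduction}

Let $f=(f_1,\dots,f_n)$ be a real polynomial mapping of degree at most $d$ in
$n$ variables. The polynomial complementarity problem (PCP) of Gowda
\cite{gowda} asks for the points of
\[
\Sol(f)=\{x\in\R^n : x\geq0,\ f(x)\geq0,\ \langle x\mid f(x)\rangle=0\}.
\]
Linear and tensor complementarity problems are special cases; see
\cite{facchinei} for the general theory.

The solution set of a generic PCP is finite \cite{pham}. Hieu, Iusem,
Schm\"olling and Takeda \cite{hist} showed how to write it in the form
\begin{equation}\label{eq:rep}
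\Sol(f)=\big\{(v_1(t),\dots,v_n(t)) : w(t)=0,\ t\in\R\big\},
\end{equation}
where the univariate polynomials $w,v_1,\dots,v_n$ are obtained from the
coefficients of $f$ by rational operations. They turn the inequalities into
equations with squared slack variables and then apply the Shape Lemma
\cite{gianni,rouillier}. Their bound is $\deg w\leq2^n(d+1)^n$, whereas the
problems they treat have at most $(d+1)^n$ solutions. Moreover, one solution
may be listed by $2^n$ real roots of $w$, so their enumeration procedure needs
a second phase that removes duplicates \cite[Section~6.1]{hist}.

The elimination of inequalities by extra variables goes back to Motzkin
\cite{motzkin}, and Pecker \cite{pecker} studied the degree of the equations
needed. It is a classical consequence of the theory of fans of orderings
\cite{becker,abr} that a generically finite map whose real image is an orthant
of $\R^n$ has degree at least $2^n$. For systems with parameters, univariate
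representations of the complex zeros are constructed in
\cite{schost,corniquel}, and the real solutions satisfying given inequalities
are counted in \cite{gaillard}. For \eqref{eq:rep}, the only lower bound we
know of in the literature is the number $(d+1)^n$ of solutions of the example
in \cite[Section~4.2]{hist}.

This paper asks how far the degree bound of \cite{hist} can be improved. We
consider all algorithms that perform arithmetic operations and sign tests on
the coefficients of $f$, and whose number of steps is bounded by a function of
$n$ and $d$, however large. Let $\Delta(n,d)$ be the least worst-case value of
$\deg w$ for such an algorithm, and let $\Delta_=(n,d)$ be the corresponding
value when only equalities may be tested. We prove in
Theorems~\ref{thm:low} and~\ref{thm:main} that
\begin{gather*}
\Delta(n,1)=2^n,\qquad \Delta(n,2)=5^n,\qquad 7^n\leq\Delta(n,3)\leq8^n,\\
\Delta(n,d)=(1-o(1))\,2^n(d+1)^n\quad\text{as $n\to\infty$, uniformly in
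$d\geq4$,}
\end{gather*}
and in Theorem~\ref{thm:signfree} that $\Delta_=(n,d)=2^n(d+1)^n$ for all
$n,d\geq1$. Thus sign tests give an exponential saving for linear and quadratic
problems, while from degree four on they do not save even a constant factor
asymptotically.

The value of $\Delta_=$ comes from applying the classical obstruction for an
orthant to each face. That obstruction compares inputs with different signs,
and sign tests remove it: for $d=1$, the degree drops from $4^n$ to $2^n$. The
main work is therefore to find an obstruction in a \emph{single} input. We
construct a quartic mapping over a field of power series whose solutions have
real conjugates with all $2^n$ sign patterns. This holds simultaneously on
faces that carry almost all of the B\'ezout number, although the mapping has
only polynomially many coefficients. In the construction, the nonzero variables
produce spare square roots, and a subcritical random graph distributes them
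among the components $f_i$ with $x_i=0$.

Section~\ref{sec:pre} fixes the model and collects facts on power series.
Section~\ref{sec:upper} gives the upper bounds. Section~\ref{sec:lower}
develops the lower bound method and derives the exact values, and
Section~\ref{sec:four} treats $d\geq4$. Section~\ref{sec:unbounded} explains
what changes when the number of steps may depend on the bit size of the input.
A lemma on random graphs is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

We use \cite{bcr} for semi-algebraic sets and the Tarski--Seidenberg transfer
principle, and \cite{engler} for valued fields. Throughout, $n,d\geq1$ and
$[n]=\{1,\dots,n\}$.

\subsection{Univariate Representations and Piecewise Rational Rules}

The mappings of degree at most $d$ are written $f_c$, where $c\in\R^m$ is the
vector of coefficients and $m=n\binom{n+d}{d}$. As in \cite{hist}, put
$\I[f]=\langle x_1f_1,\dots,x_nf_n\rangle$, and call $f$ a $\D_0$ mapping if
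the complex variety $V_\C(\I[f])$ is finite. By B\'ezout's theorem, this is
equivalent to the first-order condition $\#V_\C(\I[f])\leq(d+1)^n$. Let
$\D\subseteq\R^m$ be the set of those $c$ for which $f_c$ is $\D_0$. The
\emph{support} of a point $\alpha$ is $\{i:\alpha_i\neq0\}$.

A \emph{univariate representation} of $\Sol(f)$ is a list
$[w,v]=[w,v_1,\dots,v_n]$ of polynomials in $t$, with $w$ monic, that satisfies
\eqref{eq:rep}. Its \emph{degree} is $\deg w$. We write $\R(\bc)$ for the field
of rational functions on $\R^m$, and $w_c$ for the specialization of
$w\in\R(\bc)[t]$ at $c$.

\begin{definition}
A \emph{piecewise rational rule}, or simply a \emph{rule}, consists of finitely
many semi-algebraic sets $C$ with union $\D$ and, for each of them, a list
$[w,v]\subset\R(\bc)[t]$ with $w$ monic, such that $[w_c,v_c]$ is defined and
is a univariate representation of $\Sol(f_c)$ for every $c\in C$. The rule is
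\emph{sign-free} if every $C$ is constructible, i.e., a Boolean combination of
algebraic sets. The degree of the rule is the largest $\deg w$. We denote by
$\Delta(n,d)$ the least degree of a rule, and by $\Delta_=(n,d)$ the least
degree of a sign-free rule.
\end{definition}

\begin{remark}
Consider an algorithm that uses real constants, the four arithmetic operations
and sign tests, and that stops on $\D$ within a number of steps depending only
on $n$ and $d$. It unfolds into a finite computation tree (cf.\ \cite{benor}),
and the leaves of this tree form a rule. Conversely, every rule can be evaluated
by such an algorithm. Equality tests correspond to sign-free rules. Only such
tests are needed to compute the Gr\"obner bases and radicals in
\cite[Algorithm~1]{hist}.
\end{remark}

The next lemma is a standard parametric form of the Shape Lemma; compare
\cite{weispfenning,schost}.

\begin{lemma}\label{lm:shape}
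Let $W\subseteq\C^m\times\C^p$ be defined by a Boolean combination of real
polynomial equations. The set of $c\in\R^m$ with finite fiber $W_c$ is a finite
union of constructible sets $C$ with the following property. There are a monic
$w\in\R(\bc)[t]$ and $u\in\R(\bc)[t]^p$, defined on $C$, such that for every
$c\in C$ we have $\deg w=\#W_c$, and $u_c$ maps the real roots of $w_c$ onto
$W_c\cap\R^p$.
\end{lemma}

\begin{proof}
Let $Z\subseteq\C^m$ be the variety of a prime ideal $\mathfrak p$ of
$\R[\bc]$, and let $K$ be the fraction field of $\R[\bc]/\mathfrak p$. Consider
the fiber of $W$ over the generic point of $Z$, a subset of $\overline K^{p}$.
Either it is infinite, or it is the variety of a zero-dimensional radical ideal
over $K$. In the second case, choose a linear form $\ell$ with integer
coefficients that separates its points. The Shape Lemma gives a monic
square-free $w\in K[t]$ and $u\in K[t]^p$ such that $u$ maps the roots of $w$
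bijectively onto the fiber, with inverse $\ell$. For an empty fiber, take
$w=1$.

By quantifier elimination over algebraically closed fields, whichever statement
holds at the generic point also holds on $Z\setminus\{h=0\}$ for some
$h\in\R[\bc]\setminus\mathfrak p$. In the second case, real roots correspond to
real points whenever $c$ is real, because $u_c$ and $\ell$ are real. We
conclude by Noetherian induction, passing to the components of $Z\cap\{h=0\}$.
\end{proof}

\subsection{Generalized Power Series and Transcendental Inputs}

Let $\RR$ be the field of formal series $a=\sum_{\gamma\in\R}a_\gamma
\eps^\gamma$ with real coefficients whose set of exponents
$\{\gamma:a_\gamma\neq0\}$ is well ordered. The least exponent is denoted by
$\val a$, with $\val0=\infty$, and the sign of $a$ is the sign of its leading
coefficient. The field $\RR$ is real closed. For mappings with coefficients in
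$\RR$, solutions and real roots are always taken in $\RR$.

For a nonzero subgroup $\Lambda$ of $\R$, let $\RR_\Lambda$ be the subfield of
series with exponents in $\Lambda$. We use the following facts.

\begin{itemize}
\item[(F1)] A positive $a\in\RR_\Lambda$ with $\val a\in2\Lambda$ is a square
in $\RR_\Lambda$, by the binomial series.
\item[(F2)] The field $\RR_\Lambda$ is complete for $\val$, so the implicit
function theorem holds over it \cite[Part~II]{serre}. That is, a zero of a
square polynomial system with invertible Jacobian matrix persists, and moves
continuously, under small changes of the coefficients. All elements close enough
to $a\neq0$ have the same leading term as $a$.
\item[(F3)] A homomorphism $\chi:\Lambda\to\{\pm1\}$ defines an
$\R$-automorphism $\sigma_\chi(a)=\sum\chi(\gamma)a_\gamma\eps^\gamma$ of
$\RR_\Lambda$. It multiplies the sign of $a\neq0$ by $\chi(\val a)$.
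\end{itemize}

From now on, $\Gamma$ is a finitely generated subgroup of $\R$ containing $1$,
and
\[
F=\RR_\Gamma,\qquad F'=\RR_{\frac12\Gamma}.
\]
The \emph{class} of a nonzero $a\in F'$ is the image $[a]$ of $2\val a$ in the
$\mathbb F_2$-vector space $\Gamma/2\Gamma$. For $\tau\in\RR$, let
$\Lambda_\tau$ be the group generated by $\Gamma$ and the exponents of $\tau$.

\begin{lemma}\label{lm:finite}
If $\tau\in\RR$ is algebraic over $F$, then $\Lambda_\tau/\Gamma$ is finite.
Distinct homomorphisms $\chi:\Lambda_\tau/\Gamma\to\{\pm1\}$ give distinct
elements $\sigma_\chi(\tau)$.
\end{lemma}

\begin{proof}
For every homomorphism $\chi:\Lambda_\tau/\Gamma\to\C^*$, the formula in (F3)
defines an $F$-automorphism of the field of complex series with exponents in
$\Lambda_\tau$. The exponents of $\tau$ generate $\Lambda_\tau/\Gamma$, so the
conjugate $\sigma_\chi(\tau)$ determines $\chi$. Hence these homomorphisms form
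a finite group. They separate the points of $\Lambda_\tau/\Gamma$, which is
therefore finite.
\end{proof}

Call $c\in\RR^m$ \emph{transcendental} if its coordinates are algebraically
independent over $\R$. Such vectors are dense in $F^m$. Indeed, $F$ contains
$\R((\eps))$ and so has infinite transcendence degree over $\R$. Given
$c^0\in F^m$, we may thus take $c^0+\eps^Me$, where $M$ is a large integer and
the coordinates of $e\in F^m$ are algebraically independent over
$\R(c^0,\eps)$.

\begin{lemma}\label{lm:generic}
Let $c\in\RR^m$ be transcendental and $K=\R(c)$.
\begin{itemize}
\item[\rm a)] If $\alpha\in\Sol(f_c)$ has support $S$, then
$[K(\alpha):K]=d^{\#S}$.
\item[\rm b)] Every rule has a piece $C$ with nonempty interior whose list
specializes at $c$ to a univariate representation $[w_c,v_c]\subset K[t]$ of
$\Sol(f_c)$. If the rule is sign-free, one piece works for all transcendental
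$c$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Write $f=f_c$ and, for any $S\subseteq[n]$, put
$K_S=K[x_S]/\langle f_i(x_S,0):i\in S\rangle$. The leading forms of the
generators have algebraically independent coefficients, so their resultant is
nonzero. B\'ezout's theorem gives $\dim_KK_S=d^{\#S}$. Let $a_i$ be the
constant term of $f_i$, and let $K_0$ be generated over $\R$ by all coordinates
of $c$ other than $a_i$, $i\in S$. Then $K_S$ is a localization of
$K_0[a_S,x_S]/\langle f_i(x_S,0):i\in S\rangle\cong K_0[x_S]$. Hence $K_S$ is a
domain, and so a field. Evaluation at $\alpha$ identifies it with $K(\alpha)$.

b) Summing $\dim_KK_S$ over all $S$ shows that $\I[f_c]$ has at most $(d+1)^n$
zeros. By transfer, $c$ lies in the extension to $\RR$ of some piece $C$, and
$[w_c,v_c]$ represents $\Sol(f_c)$. A semi-algebraic set with empty interior
lies in a proper algebraic subset of $\R^m$, so its extension contains no
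transcendental point. Thus $C$ has nonempty interior. If $C$ is constructible,
it then contains the complement of a proper algebraic subset, and its extension
contains every transcendental point.
\end{proof}

\section{Upper Bounds from Squared Slack Variables}\label{sec:upper}

The first bound below is that of \cite{hist}. The second saves slack variables
on faces with few points. It uses the familiar fact that a conjunction of sign
conditions on a small set can be shortened by taking products; compare the
treatment of the stability index in \cite{abr}.

\begin{proposition}\label{prop:upper}
Put $r_k=\min\{n,\lceil k\log_2d\rceil\}$. Then
\[
\Delta_=(n,d)\leq2^n(d+1)^n\qquad\text{and}\qquad
\Delta(n,d)\leq\sum_{k=0}^n\binom nk\,2^{r_k}d^k<2^n(d+1)^n .
\]
\end{proposition}

\begin{proof}
For the first bound, let $W$ be given by $x_if_i=0$, $z_i^2=x_i$ and
$z_{n+i}^2=f_i$, $i\in[n]$, where $f=f_c$. The real points of $W_c$ project
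onto $\Sol(f_c)$. Since $z_iz_{n+i}=0$ on $W$, we have $\#W_c\leq2^n(d+1)^n$
for $c\in\D$. Now apply Lemma~\ref{lm:shape}.

For the second bound, fix $c\in\D$ and put $f=f_c$. For disjoint
$S,T\subseteq[n]$, let $V_{S,T}$ be the set of $x\in\C^n$ such that $x$ has
support $S$ and $f(x)$ has support $T$. These sets partition $V_\C(\I[f])$.
Let $k=\#S$. The points of $V_{S,T}$ are isolated zeros of the square system
$f_i(x_S,0)=0$, $i\in S$, so $\sum_T\#V_{S,T}\leq d^k$. A real point of
$V_{S,T}$ is a solution exactly when all of the at most $n$ polynomials
\begin{equation}\label{eq:signs}
x_i\ (i\in S),\qquad f_j\ (j\in T)
\end{equation}
are positive at it.

Suppose that $V_{S,T}$ contains a solution. We claim that there are products
$h_1,\dots,h_{r_k}$ of subfamilies of \eqref{eq:signs} such that a real point
of $V_{S,T}$ is a solution exactly when all $h_l$ are positive at it. This is
clear if $r_k=n$. Otherwise $2^{r_k}\geq d^k$, and we choose the subfamilies
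uniformly and independently. All products are positive at a solution. At each
of the at most $d^k-1$ real points that are not solutions, they are all
positive with probability $2^{-r_k}$. The union bound proves the claim.

Let $W_c\subset\C^{2n}$ be the union, over those $V_{S,T}$ that contain a
solution, of the sets
\[
\{(x,z): x\in V_{S,T},\ z_l^2=h_l(x)\text{ for }l\leq r_k,\
z_l=0\text{ for }l>r_k\}.
\]
Its real points project onto $\Sol(f_c)$, and
$\#W_c\leq\sum_k\binom nk2^{r_k}d^k$. As $c$ varies, there are only finitely
many choices for the retained pairs $(S,T)$ and for the subfamilies. Each
choice defines a set $W$ as in Lemma~\ref{lm:shape}, and the $c\in\D$ for which
$W_c\cap\R^{2n}$ projects onto $\Sol(f_c)$ form a semi-algebraic set.
Intersecting these sets with the pieces from Lemma~\ref{lm:shape} gives the
required rule. The strict inequality holds because $r_0=0$.
\end{proof}

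\section{Lower Bounds from Conjugate Roots}\label{sec:lower}

\subsection{The Rank of a Solution}

Let $f\in F[x]^n$. For $\alpha\in\Sol(f)$, put
$s_i(\alpha)=\alpha_i+f_i(\alpha)\geq0$.

\begin{definition}
A solution $\alpha\in(F')^n$ with support $S$ is \emph{regular} if
$s_i(\alpha)>0$ for all $i\in[n]$ and the matrix
$(\partial f_i/\partial x_j(\alpha))_{i,j\in S}$ is invertible. Its \emph{rank}
is the dimension of the span of $[s_1(\alpha)],\dots,[s_n(\alpha)]$ in
$\Gamma/2\Gamma$.
\end{definition}

The following lemma is a version of the fan argument of \cite{becker,abr} in
which the ordering of the coefficient field stays fixed.

\begin{lemma}\label{lm:conj}
Let $[w,v]\subset F[t]$ be a univariate representation of $\Sol(f)$, and let
$\tau\in\RR$ be a root of $w$ such that $\alpha=v(\tau)$ is a regular solution
of rank $r$. Then $\tau$ has at least $2^r$ conjugates over $F(\alpha)$ that
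lie in $\RR$.
\end{lemma}

\begin{proof}
Let $G=\Lambda_\tau/\Gamma$, a finite abelian group, and let
$G[2]=\{g\in G:2g=0\}$. The elements $\alpha_i$ and $s_i(\alpha)$ lie in both
$\RR_{\Lambda_\tau}$ and $F'$. Hence the images in $G$ of all their exponents
lie in $G[2]$.

For every homomorphism $\chi:G\to\{\pm1\}$, the element
$\sigma_\chi(\tau)\in\RR$ is a root of $w$. So
$\sigma_\chi(\alpha)=v(\sigma_\chi(\tau))$ is a solution, and
$\sigma_\chi(s_i(\alpha))=s_i(\sigma_\chi(\alpha))\geq0$. By (F3),
$\chi(\val s_i(\alpha))=1$. The common kernel of all these $\chi$ is $2G$.
Therefore $2G$ contains the elements $\val s_i(\alpha)+\Gamma$, which generate
a subgroup isomorphic to $(\Z/2\Z)^r$.

A finite abelian group with such a subgroup has at least $2^r$ homomorphisms to
$\{\pm1\}$. Since $2G\cong G/G[2]$, at least $2^r$ of the homomorphisms $\chi$
are trivial on $G[2]$. The corresponding automorphisms fix $F(\alpha)$, and by
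Lemma~\ref{lm:finite} they send $\tau$ to distinct elements.
\end{proof}

\begin{example}
Let $\Gamma=\Z$, $n=1$ and $f=\eps-x^2$. The solutions $0$ and $\eps^{1/2}$
have ranks $0$ and $1$. The polynomial $t^2-\eps$ cannot be used to describe
$\eps^{1/2}$, because its other root would give $-\eps^{1/2}$. A representation
over $F$ is $w=t(t^4-\eps)$, $v=t^2$, and it lists $\eps^{1/2}$ twice.
\end{example}

\begin{proposition}\label{prop:lower}
Let $f\in F[x]^n$ have degree at most $d$, and let $\mathcal S$ be a family of
subsets of $[n]$. Suppose that each $S\in\mathcal S$ is the support of a
regular solution of rank $r(S)$. Put
\[
\beta=\sum_{S\in\mathcal S}2^{r(S)}d^{\#S}.
\]
Then there is a transcendental $c\in F^m$ such that every univariate
representation of $\Sol(f_c)$ with coefficients in $\R(c)$ has degree at least
$\beta$. In particular, $\Delta(n,d)\geq\beta$.
\end{proposition}

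\begin{proof}
Choose a transcendental $c\in F^m$ close to the coefficient vector of $f$.
Apply (F2) over $F'$ to the systems $f_i(x_S,0)=0$, $i\in S$. For each
$S\in\mathcal S$, we obtain a regular solution $\alpha^S$ for $f_c$ with
support $S$ and rank $r(S)$, since the leading terms of the $s_i$ do not
change.

Let $K=\R(c)$, and let $[w,v]\subset K[t]$ represent $\Sol(f_c)$. Choose a root
$\tau_S\in\RR$ of $w$ with $v(\tau_S)=\alpha^S$, and let $w_S$ be its minimal
polynomial over $K$. Since $K(\alpha^S)\subseteq F(\alpha^S)$,
Lemmas~\ref{lm:conj} and~\ref{lm:generic}\,a) give
\[
\deg w_S=[K(\tau_S):K(\alpha^S)]\,[K(\alpha^S):K]\geq2^{r(S)}d^{\#S}.
\]
The polynomial $w_S$ divides $v_i$ exactly when $i\notin S$. Hence the $w_S$
are distinct irreducible factors of $w$, and $\deg w\geq\beta$. The last
assertion follows from Lemma~\ref{lm:generic}\,b).
\end{proof}

The mapping $f$ in this proposition may have degree smaller than $d$. The
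factor $d^{\#S}$ is supplied by the perturbation.

\subsection{Exact Values for Linear and Quadratic Problems}

\begin{theorem}\label{thm:low}
For every $n\geq1$, one has $\Delta(n,1)=2^n$ and $\Delta(n,2)=5^n$. Moreover,
\[
(2d+1)^n\leq\Delta(n,d)<(2d+2)^n\qquad\text{for all }d\geq2.
\]
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:upper} we have $r_k=0$ for $d=1$ and $r_k=k$ for
$d=2$. This gives all the upper bounds.

For $f_i=1-x_i$, every $S\subseteq[n]$ supports a regular solution, so
$\Delta(n,1)\geq2^n$. For $d\geq2$, let $\Gamma$ have a basis
$\gamma_1=1,\gamma_2,\dots,\gamma_n$, and put $f_i=\eps^{\gamma_i}-x_i^2$. The
point with $\alpha_i=\eps^{\gamma_i/2}$ for $i\in S$ and $\alpha_i=0$ otherwise
is a regular solution. The class $[s_i(\alpha)]$ is that of $\gamma_i$ for
$i\in S$ and is zero otherwise, so the rank is $\#S$.
Proposition~\ref{prop:lower} gives $\Delta(n,d)\geq\sum_S(2d)^{\#S}=(2d+1)^n$.
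\end{proof}

\subsection{The Exact Value for Sign-free Rules}

\begin{theorem}\label{thm:signfree}
For all $n,d\geq1$, one has $\Delta_=(n,d)=2^n(d+1)^n$.
\end{theorem}

\begin{proof}
Only the lower bound remains to be shown. By Lemma~\ref{lm:generic}\,b), a
sign-free rule has a list $[w,v]\subset\R(\bc)[t]$ that is valid at every
transcendental point. Let $\Gamma$ have a basis
$\gamma_1=1,\gamma_2,\dots,\gamma_n$, and fix $S\subseteq[n]$. Consider the
mapping with components $x_i-\eps^{\gamma_i}$ for $i\in S$ and
$\eps^{\gamma_i}$ for $i\notin S$. By (F2) over $F$, a small perturbation gives
a transcendental $c\in F^m$ and a solution $\alpha\in F^n$ for $f_c$ with
support $S$ and $\val s_i(\alpha)=\gamma_i$ for all $i$.

Choose a root $\tau\in\RR$ of $w_c$ with $v_c(\tau)=\alpha$. By
Lemma~\ref{lm:finite}, $\Lambda_\tau$ is free abelian of rank $n$, so it has
$2^n$ homomorphisms $\chi$ to $\{\pm1\}$. For each of them,
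$c'=\sigma_\chi(c)$ is transcendental and $\sigma_\chi(\tau)$ is a root of
$w_{c'}$. Thus $\sigma_\chi(\alpha)\in\Sol(f_{c'})$, which gives
$\sigma_\chi(s_i(\alpha))\geq0$ and $\chi(\gamma_i)=1$ for all $i$.
Consequently, all $2^n$ automorphisms $\sigma_\chi$ fix
$F\supseteq\R(c)(\alpha)$, and they send $\tau$ to distinct elements.

By Lemma~\ref{lm:generic}\,a), the degree of $\tau$ over $\R(c)\cong\R(\bc)$ is
at least $2^nd^{\#S}$. So $w$ has an irreducible factor of at least this degree
that divides $v_i$ exactly when $i\notin S$. Different sets $S$ give different
factors, and $\deg w\geq\sum_S2^nd^{\#S}=2^n(d+1)^n$.
\end{proof}

\section{Problems of Degree at Least Four}\label{sec:four}

\begin{theorem}\label{thm:main}
There is a sequence $\omega_n\to0$ such that, for all $n\geq1$ and all
$d\geq4$,
\[
(1-\omega_n)\,2^n(d+1)^n\leq\Delta(n,d)<2^n(d+1)^n .
\]
\end{theorem}

In the proof of Theorem~\ref{thm:low}, the components $f_i$ with $i\notin S$
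add nothing to the rank. To reach rank $n$, each of them must take a value
whose class is independent of all the others. We group the variables in pairs.
A pair with two nonzero variables will produce three independent classes, one
more than it needs. The spare classes are then passed to the other pairs by
means of lists that are fixed before $S$ is known.

\subsection{List Systems}

Let $P\geq2$ and $L=\lceil(\ln P)^2\rceil$. The elements of $[P]\times\{1,2\}$
are called \emph{requests}. A \emph{list system} assigns to each request a
sequence of $L$ entries from $[P]^2$. Let $U\subseteq[P]$, and let $E$ be a set
of requests. We say that the system \emph{serves} $(U,E)$ if every request in
$E$ has an entry in $U^2$, and the first such entries, read as edges, form a
forest on $U$. Loops and repeated edges count as cycles.

\begin{lemma}\label{lm:lists}
For each $P$ there is a random list system with the following property. Every
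fixed pair $(U,E)$ with
\begin{equation}\label{eq:sizes}
\#U\geq0.4P,\qquad \#E\leq0.18P
\end{equation}
is served with probability $1-o(1)$ as $P\to\infty$, uniformly in $(U,E)$.
\end{lemma}

The proof is given in the appendix. The use of a sparse random graph to obtain
independent sums of two unknowns is borrowed from perfect hashing \cite{czech}.

\subsection{A Quartic Mapping with Solutions of Full Rank}

Let $P$ be even, and fix a list system and an involution $p\mapsto\bar p$ of
$[P]$ without fixed points. We use the $2P$ variables $x_p,y_p$, $p\in[P]$. Let
$\Gamma$ have a basis consisting of $1$ and real numbers
$\lambda_p,\mu_p,\gamma_p$, $p\in[P]$, where
\[
6L<\gamma_p<6L+1 .
\]
Put $\eta=\eps^{2L}$, and define the following polynomials over $F$:
\begin{align*}
N_p&=\eps^{-\lambda_p}x_p^2+\eps^{-\mu_p}y_p^2,&
A_p&=Z_p^2-\eps^{\gamma_p}N_p,\\
Z_p&=\eps^{-\lambda_p}x_p^2-\eps^{-\mu_p}y_p^2,&
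B_p&=x_py_p\big(N_p-\eta-(1-\eta)N_{\bar p}\big).
\end{align*}
For a request $q$ with list $(i_1,j_1),\dots,(i_L,j_L)$, let
$h_q=\sum_{l=1}^L\eps^lZ_{i_l}Z_{j_l}$. Put
\[
g_{p,1}=\eps^{L+1}Z_{\bar p}+h_{(p,1)},\qquad g_{p,2}=\eps^Lh_{(p,2)}.
\]
For $\delta\in F$, let $f^\delta$ be the mapping whose components complementary
to $x_p$ and $y_p$ are, respectively,
\begin{equation}\label{eq:f}
A_p+\delta g_{p,1}\qquad\text{and}\qquad A_p+B_p+\delta g_{p,2}.
\end{equation}
It has degree four.

Let $S$ be a set of variables. Call $p$ \emph{empty}, \emph{half} or
\emph{full} if $S$ contains none, one or both of $x_p,y_p$. A full $p$ is
\emph{free} if $\bar p$ is full, and \emph{reserved} otherwise. Define
\begin{align*}
U(S)&=\{p: p\text{ is free}\},\\
E(S)&=\{(p,1):\text{neither $p$ nor $\bar p$ is full}\}
\cup\{(p,2):p\text{ is empty}\}.
\end{align*}

\begin{proposition}\label{prop:quartic}
Let $\delta=\eps^M$, where $M$ is a sufficiently large integer. If the list
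system serves $(U(S),E(S))$, then $f^\delta$ has a regular solution with
support $S$ and rank $2P$.
\end{proposition}

\begin{proof}
There are finitely many sets $S$, so it suffices to treat each of them for all
large $M$.

\smallskip
\emph{Step 1: a zero of $f^0$ with support $S$.} We define
$\alpha^0\in(F')^{2P}$, with all coordinates outside $S$ equal to zero.

If $p$ is half, its variable in $S$ is set to $x_p=\eps^{(\lambda_p+\gamma_p)/2}$
or $y_p=\eps^{(\mu_p+\gamma_p)/2}$. Then $N_p=\eps^{\gamma_p}$ and
$Z_p=\pm\eps^{\gamma_p}$.

If $p$ is full, we prescribe
\[
N_p=\begin{cases}1&\text{if $p$ is free,}\\
\eta+(1-\eta)N_{\bar p}&\text{if $p$ is reserved,}\end{cases}
\qquad Z_p=(\eps^{\gamma_p}N_p)^{1/2}.
\]
In the reserved case, $N_{\bar p}$ is $0$ or $\eps^{\gamma_{\bar p}}$, so $N_p$
has leading term $\eps^{2L}$. In both cases $Z_p\in F'$ by (F1), and
$\val Z_p>\val N_p$. Hence (F1) also gives the nonzero elements
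\[
x_p=\big(\eps^{\lambda_p}(N_p+Z_p)/2\big)^{1/2},\qquad
y_p=\big(\eps^{\mu_p}(N_p-Z_p)/2\big)^{1/2}
\]
of $F'$, and they realize the prescribed values.

All $A_p$ and $B_p$ vanish at $\alpha^0$. For full $p$, we have
$\val N_p\in\{0,2L\}\subset2\Gamma$. Writing elements of $\Gamma$ for their
images in $\Gamma/2\Gamma$, we get
\begin{equation}\label{eq:classes}
[x_p]=\lambda_p,\qquad[y_p]=\mu_p,\qquad[Z_p]=\gamma_p
\qquad\text{for full }p.
\end{equation}
Furthermore,
\begin{equation}\label{eq:valZ}
\val Z_p\in\begin{cases}
(3L,\,3L+\frac12)&\text{if $p$ is free,}\\[2pt]
(4L,\,4L+\frac12)&\text{if $p$ is reserved,}\\[2pt]
(6L,\,\infty]&\text{if $p$ is not full.}
\end{cases}
\end{equation}

\emph{Step 2: the Jacobian matrix.} Set the variables outside $S$ to zero.
Consider a tangent vector at $\alpha^0$ that is annihilated by the
differentials of the components of $f^0$ indexed by $S$. If $p$ is empty, then
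$dN_p=0$. If $p$ is half, its component is $N_p^2-\eps^{\gamma_p}N_p$, with
differential $\eps^{\gamma_p}dN_p$, so again $dN_p=0$. If $p$ is full, then
$dA_p=dB_p=0$, that is,
\[
2Z_p\,dZ_p=\eps^{\gamma_p}dN_p,\qquad dN_p=(1-\eta)\,dN_{\bar p}.
\]
As $(1-\eta)^2\neq1$, it follows that $dN_p=0$ for all $p$, and then $dZ_p=0$
for full $p$. The coordinates of $\alpha^0$ in $S$ are nonzero, so the tangent
vector is zero. Thus the Jacobian matrix indexed by $S$ is invertible.

\smallskip
\emph{Step 3: the values of $g_{p,1}$ and $g_{p,2}$ at $\alpha^0$.} By
\eqref{eq:valZ}, the $l$th term of $h_q$ has valuation in $(6L+l,\,6L+l+1)$ if
$i_l$ and $j_l$ are both free, and valuation greater than $7L+1$ otherwise. In
particular,
\[
\val h_q>6L+1\quad\text{for all }q,\qquad
\val g_{p,2}>7L+1\quad\text{for all }p.
\]
For $q\in E(S)$, let $(i(q),j(q))$ be the first entry of its list in $U(S)^2$.
The corresponding term has strictly smaller valuation than all other terms of
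$h_q$. Therefore
\begin{equation}\label{eq:h}
\val h_q<7L+1,\qquad[h_q]=\gamma_{i(q)}+\gamma_{j(q)}.
\end{equation}

Suppose that $p$ is not full. If $\bar p$ is full, it is reserved, and
$\val(\eps^{L+1}Z_{\bar p})<5L+\frac32<6L+1$. Hence
$[g_{p,1}]=\gamma_{\bar p}$. If $\bar p$ is not full, then
$\val(\eps^{L+1}Z_{\bar p})>7L+1$ and $(p,1)\in E(S)$. Hence
$[g_{p,1}]=[h_{(p,1)}]$. In both cases
\[
\val g_{p,1}<7L+1<\val g_{p,2},
\]
so $g_{p,1}-g_{p,2}$ is nonzero and has the same class as $g_{p,1}$. If $p$ is
empty, then $(p,2)\in E(S)$, so $g_{p,2}\neq0$ and $[g_{p,2}]=[h_{(p,2)}]$.

\smallskip
\emph{Step 4: the rank.} By Step 2 and (F2), for large $M$ there is
$\alpha\in(F')^{2P}$ with support $S$ at which the components of $f^\delta$
indexed by $S$ vanish and have invertible Jacobian matrix. Moreover,
$\alpha\to\alpha^0$ as $M\to\infty$. So, for large $M$, the nonzero values
found in Steps 1 and 3 keep their leading terms at $\alpha$.

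We now evaluate the components \eqref{eq:f} not indexed by $S$. If $p$ is half,
then $B_p(\alpha)=0$ and one of its two components vanishes, so the other equals
$\pm\delta(g_{p,1}-g_{p,2})$. If $p$ is empty, the two components equal
$\delta g_{p,1}$ and $\delta g_{p,2}$. Note that $[\delta]=0$. Hence the $2P$
elements $s_i=\alpha_i+f_i^\delta(\alpha)$ are nonzero, and their classes are
the following:
\begin{itemize}
\item[(i)] $\lambda_p$ or $\lambda_p+\gamma_p$ for each $x_p\in S$, and $\mu_p$
or $\mu_p+\gamma_p$ for each $y_p\in S$;
\item[(ii)] $\gamma_p$, once for each reserved $p$;
\item[(iii)] $\gamma_{i(q)}+\gamma_{j(q)}$, once for each $q\in E(S)$.
\end{itemize}
These classes are linearly independent. Indeed, each class in (i) contains a
basis vector $\lambda_p$ or $\mu_p$ that occurs in no other class. The classes
in (ii) and (iii) involve disjoint sets of basis vectors, since no $p$ is both
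reserved and free. Finally, the classes in (iii) are the incidence vectors of
the edges of a forest.

It remains to correct the signs. By independence, there is a homomorphism
$\chi:\frac12\Gamma/\Gamma\to\{\pm1\}$ such that $\chi(\val s_i)$ is the sign
of $s_i$ for every $i$. The automorphism $\sigma_\chi$ of $F'$ fixes the
coefficients of $f^\delta$, preserves valuations, and makes every $s_i$
positive. Thus $\sigma_\chi(\alpha)$ is a regular solution with support $S$ and
rank $2P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is in Proposition~\ref{prop:upper}. For the lower bound, put
$P=2\lceil n/4\rceil$, and identify $[n]$ with $n$ of the $2P$ variables. At
most three variables are left over. Let $S$ be a random subset of $[n]$ that
contains each element independently with probability $\theta=d/(d+1)\geq4/5$.
A given set $S$ then has probability $d^{\#S}/(d+1)^n$.

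Each of $\#U(S)$ and $\#E(S)$ is a sum of $P/2$ independent random variables
with values in $[0,4]$, one for each orbit $\{p,\bar p\}$. Up to an absolute
additive constant, their expectations are
\[
\theta^4P\geq0.4096P\qquad\text{and}\qquad
\big((1-\theta^2)^2+(1-\theta)^2\big)P\leq0.1696P .
\]
By Chebyshev's inequality, $(U(S),E(S))$ satisfies \eqref{eq:sizes} with
probability $1-O(1/n)$, uniformly in $d\geq4$. By Lemma~\ref{lm:lists} and
averaging, some fixed list system serves $(U(S),E(S))$ with probability at
least $1-\omega_n$, where $\omega_n\to0$ does not depend on $d$. Let
$\mathcal S$ be the family of the sets $S\subseteq[n]$ for which it does so.
Then
\[
\sum_{S\in\mathcal S}d^{\#S}\geq(1-\omega_n)(d+1)^n .
\]

Take $f^\delta$ from Proposition~\ref{prop:quartic}, set the leftover variables
to zero, and delete their components. For the resulting mapping in $n$
variables, every $S\in\mathcal S$ supports a regular solution of rank $n$,
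because a subfamily of an independent family is independent.
Proposition~\ref{prop:lower} now gives
$\Delta(n,d)\geq(1-\omega_n)2^n(d+1)^n$. \qed

\begin{remark}
The hard inputs are not confined to a set of measure zero. Let $d\geq4$, let
$n$ be so large that $\omega_n<1$, and fix a rule. At the transcendental point
used above, the output of one piece has degree at least
$(1-\omega_n)2^n(d+1)^n$ and, by Lemma~\ref{lm:conj}, some solution is the
image of at least $2^n$ real roots of $w$. Both properties are semi-algebraic.
As in Lemma~\ref{lm:generic}\,b), they hold together on a nonempty open subset
of $\D$, which contains rational inputs. So the $2^n$-fold repetition noted in
\cite[Section~6.1]{hist} occurs for every rule.
\end{remark}

\section{Algorithms with an Unbounded Number of Steps}\label{sec:unbounded}

The bound on the number of steps cannot be omitted from our results. For a
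single $\D_0$ mapping $f$ with rational coefficients, interpolation and the
density of $\Q$ give $h\in\Q[x]$ that is positive on $\Sol(f)$ and negative at
the other real zeros of $\I[f]$. The one slack equation $z^2=h(x)$ then
suffices. Our lower bounds imply that such savings require a number of
arithmetic operations that grows with the bit size of the input, even when $n$
and $d$ are fixed.

We use the following result \cite[Theorem~4.1.2]{bpr}. If a nonempty subset of
$\R^m$ is defined by finitely many strict inequalities with integer polynomials
of degree at most $D\geq2$ and coefficients of bit size at most $b$, then it
contains a rational point of bit size $bD^{O(m)}$.

\begin{proposition}
Fix $n$ and $d$, and let $\beta$ be one of the lower bounds for $\Delta(n,d)$
in Theorems~\ref{thm:low} and~\ref{thm:main}. Consider a deterministic
algorithm that uses finitely many rational constants, arithmetic operations and
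sign tests. Suppose that, for every $c\in\D\cap\Q^m$, it returns a univariate
representation of $\Sol(f_c)$ of degree less than $\beta$. Then there is
$\kappa>0$ such that, for all large $b$, it takes at least $\kappa\ln b$ steps
on some $c\in\D\cap\Q^m$ of bit size at most $b$.
\end{proposition}

\begin{proof}
Run the algorithm in $\RR$ on the transcendental point $c^*$ given by
Proposition~\ref{prop:lower}. The quantities computed in the first $T$ steps
are quotients of integer polynomials in $c^*$ whose degrees and bit sizes are
$2^{O(T)}$. Add to these polynomials the resultants from the proof of
Lemma~\ref{lm:generic}\,a). Let $O_T\subseteq\R^m$ be the set on which each
nonzero polynomial in this collection has the same sign as at $c^*$. It is
open, it is nonempty by transfer, and it lies in $\D$. On $O_T$, the first $T$
steps follow the same path as on $c^*$.

Suppose that the run on $c^*$ stops after $T$ steps. Its output is correct at
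all rational points of $O_T$. So the semi-algebraic subset of $O_T$ on which it
is incorrect has empty interior, and the output is correct at $c^*$. This
contradicts Proposition~\ref{prop:lower}. Hence, for every $T$, the algorithm
takes more than $T$ steps on $O_T$. By the result quoted above, $O_T$ contains
a rational point of bit size $2^{O(T)}$, and the claim follows.
\end{proof}

\section*{Conclusions}

Among piecewise rational rules, the degree $2^n(d+1)^n$ obtained from squared
slack variables is exactly optimal without sign tests. With sign tests it
remains optimal up to a factor $1-o(1)$, as $n\to\infty$, for every $d\geq4$,
while the optimal degrees for linear and quadratic problems are $2^n$ and
$5^n$. We have not determined the growth rate in the cubic case, where our
bounds are $7^n\leq\Delta(n,3)<8^n$.

\section*{Appendix: Proof of Lemma~\ref{lm:lists}}

We use the standard first-moment estimates for sparse random graphs
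\cite{erdos}. Consider a multigraph on $k$ vertices whose $e$ edges are
independent uniform ordered pairs. There are at most $(2e)^l$ sequences of $l$
distinct oriented edges. Such a sequence forms a walk with probability
$k^{1-l}$ and a closed walk with probability $k^{-l}$. Hence
\begin{itemize}
\item[(a)] the expected number of edges lying on cycles of length $l\geq1$ is
at most $(2e/k)^l$;
\item[(b)] the expected number of ordered pairs of vertices in a common
component is at most $k\sum_{l\geq0}(2e/k)^l$.
\end{itemize}

Give each request two infinite sequences, called \emph{primary} and
\emph{secondary}, all of whose entries are independent and uniform in $[P]^2$.
Put $l_0=\lfloor\sqrt{\ln P}\rfloor$. The first $L$ primary entries of all
requests form a multigraph on $[P]$ with $2PL$ edges. Let $J$ be the set of
requests that own an edge of a cycle of length at most $l_0$ in this
multigraph. The list of a request consists of its first $L$ secondary entries
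if it lies in $J$, and of its first $L$ primary entries otherwise. This random
list system does not depend on $(U,E)$.

Fix $(U,E)$ satisfying \eqref{eq:sizes}, and put $k=\#U$, so that
$2\,\#E/k\leq0.9$. Almost surely, each of the $4P$ sequences has a first entry
in $U^2$. These first entries are independent and uniform in $U^2$. Let $H$ be
the multigraph on $U$ formed by those that come from the primary sequences of
the requests in $E$. Each of the following events has probability $1-o(1)$,
uniformly in $(U,E)$.

\begin{enumerate}
\item Every sequence meets $U^2$ within its first $L$ entries. The failure
probability is at most $4P(0.84)^L$.
\item One has $\#J\leq P^{1/4}$. By (a), the expectation of $\#J$ is at most
$l_0(4L)^{l_0}=P^{o(1)}$, and Markov's inequality applies.
\item The graph $H$ has no cycle longer than $l_0$. By (a), the failure
probability is at most $\sum_{l>l_0}0.9^l$.
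\item At most $kP^{1/4}$ ordered pairs of vertices lie in a common component of
$H$. By (b), the expected number is at most $10k$.
\end{enumerate}

Condition on primary sequences for which events 2 and 4 hold; this fixes $J$
and $H$. The secondary sequences of the requests in $E\cap J$ supply at most
$P^{1/4}$ new edges, whose endpoints are independent and uniform in $U$. The
probability that two of these endpoints lie in the same component of $H$ is at
most
\[
2P^{1/2}\cdot\frac{kP^{1/4}}{k^2}\leq5P^{-1/4}.
\]
So, with probability $1-o(1)$, events 1--4 hold and all the new endpoints lie
in distinct components of $H$.

In that case, delete from $H$ the edges owned by requests in $J$. By event 1
and the definition of $J$, no cycle of length at most $l_0$ remains. By event
3, there is no longer cycle. The remaining graph is therefore a forest. It
stays a forest when the new edges are added, since their endpoints lie in
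distinct components. By event 1, the resulting graph consists exactly of the
first entries in $U^2$ of the lists of the requests in $E$. Thus the list
system serves $(U,E)$. \qed

\end{document}
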